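# The Optimal Trade-off between Primal and Dual Gradients in Max-Structured Non-Convex Optimization, with and without Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao's primal-dual smoothing framework finds an $\varepsilon$-near-stationary point of a weakly convex max-structured function, and counts primal and dual gradients separately. Zhao asked for lower bounds in terms of the four curvature parameters, and whether the stochastic complexity $O(\varepsilon^{-6})$ can be improved. We answer both questions by determining, up to absolute constants, every pair $(N_{\rm p},N_{\rm d})$ of primal and dual budgets that suffices. The characterization concerns Euclidean problems of unrestricted dimension, with convex constraints allowed, positive Lipschitz parameters and small $\varepsilon$. It holds for arbitrary randomized methods.

In general no method minimizes both budgets. With noisy primal gradients, exact dual gradients and all other parameters fixed, the necessary and sufficient conditions are $N_{\rm p}\gtrsim\varepsilon^{-4}$, $N_{\rm d}\gtrsim\varepsilon^{-3}$ and $N_{\rm p}N_{\rm d}^4\gtrsim\varepsilon^{-18}$. With exact gradients the frontier is a hyperbola. With noise on both sides the optimal pair is $(\varepsilon^{-4},\varepsilon^{-6})$. The matching method has no logarithmic factors and also applies in Zhao's non-Hilbertian setting.

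## 1. Introduction.

A first-order method for a max-structured problem spends two resources, primal gradients and dual gradients. We determine how much of one can be exchanged for the other.

### 1.1. Problem statement.

Following Zhao [19], consider
$$\min_x\ \{q(x):=f(x)+r(x)\},\qquad f(x):=\max_{y\in\mathcal Y}\ \Phi(x,y)-g(y),\tag{1.1}$$
in finite-dimensional normed spaces. The function $r$ is closed and convex, with closed domain $\mathcal X$. The set $\mathcal Y$ is compact and convex, and $g$ is continuous and convex on it.

**Assumption 1.1 (Curvature).** $\Phi$ is differentiable near $\mathcal X\times\mathcal Y$. On this set it is concave in $y$ and $\gamma$-weakly convex in $x$, where $0<\gamma\le L_{xx}$. Moreover, $\nabla_x\Phi$ is $L_{xx}$-Lipschitz in $x$, $\nabla_y\Phi$ is $L_{yy}$-Lipschitz in $y$, and each is $L_{xy}$-Lipschitz in the other variable.

**Assumption 1.2 (Geometry).** We are given 1-strongly convex distance generating functions (DGFs) $\omega_{\mathcal X},\omega_{\mathcal Y}$ as in [19, Section 2]. In particular, $\nabla\omega_{\mathcal X}$ is $\beta_{\mathcal X}$-Lipschitz on $\mathcal X$. We write $D(\cdot,\cdot)$ for either Bregman divergence. The starting points $x^1,y_0$ satisfy $q(x^1)-\inf q\le\Delta$ and $\max_{y\in\mathcal Y}D(y,y_0)\le R_{\mathcal Y}^2/2$.

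An instance is *Hilbertian* if both norms are Euclidean and both DGFs equal $\frac12\|\cdot\|^2$. In that case $\beta_{\mathcal X}=1$.

### 1.2. Convergence criterion.

Let $\mathsf{prox}(q,x,\lambda)$ be the minimizer of $q+\lambda^{-1}D(\cdot,x)$. As in [19], a point $x\in\mathcal X$ is *$\varepsilon$-near-stationary* ($\varepsilon$-NS) if
$$\|x-\mathsf{prox}(q,x,\lambda)\|\le\varepsilon\lambda/\beta_{\mathcal X}\quad\text{for some }0<\lambda<1/\gamma .$$

### 1.3. Measure of computational cost.

A *primal call* at $(x,y)\in\mathcal X\times\mathcal Y$ returns a fresh unbiased estimate of $\nabla_x\Phi(x,y)$ with variance at most $\sigma_x^2$. A *dual call* does the same for $\nabla_y\Phi(x,y)$, with variance at most $\sigma_y^2$. Either variance may be zero. A method knows all problem data except $\Phi$, and may choose its calls adaptively and at random.

A pair $(N_{\rm p},N_{\rm d})$ is *achievable* if some method, using at most $N_{\rm p}$ primal and $N_{\rm d}$ dual calls, returns an $\varepsilon$-NS point with probability at least $1/2$. This is required on every Hilbertian instance with the given parameters, in every dimension.

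The answer depends on six dimensionless numbers:
$$K=\frac{\gamma\Delta}{\varepsilon^2},\quad s=\sqrt{\frac{L_{xx}}{\gamma}},\quad a=\frac{L_{xy}R_{\mathcal Y}}{\varepsilon},\quad b=\frac{\sqrt{\gamma L_{yy}}\,R_{\mathcal Y}}{\varepsilon},\quad \nu_{\rm p}=\frac{\sigma_x^2}{\varepsilon^2},\quad \nu_{\rm d}=\frac{\gamma^2R_{\mathcal Y}^2\sigma_y^2}{\varepsilon^4}.\tag{1.2}$$

### 1.4. Related work.

*Upper bounds.* Improving on Thekumparampil et al. [13], Zhao [19] uses $Ks(a+b)$ primal and $K(a+b)$ dual exact gradients, up to logarithms. His stochastic variant uses $O(\varepsilon^{-6})$ of each; see also [18].

*Non-convex lower bounds.* Pan, Zheng and Li [11] prove that $\Theta(\varepsilon^{-3})$ exact gradients are optimal for deterministic methods. Wu, Gu and Yang [16] prove bounds $\Omega(\varepsilon^{-3})$ and, with noise, $\Omega(\varepsilon^{-6})$ for zero-respecting methods. These results use one smoothness constant and one joint count. The bound $\Omega(\varepsilon^{-4})$ for stochastic minimization is due to Arjevani et al. [1].

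*Convex-concave problems.* For strongly convex-concave problems with separate Lipschitz parameters, Podlipnova et al. [12] show that the rate of Wang and Li [14] is optimal, and remove its logarithms. Their coupling oracle returns both partial gradients exactly in one call. Luo, Rodomanov and Stich [9] price the two partial gradients separately in the convex-concave case.

*Borrowed ideas.* Our lower bound uses zero-chains [2], hidden random directions [2, 15], Bernoulli masking [1], bilinear chains [17], and inner chains inserted into a non-convex outer chain [8, 11]. A link whose derivatives in the far variables vanish at zero is the key idea of [12]; Lemma 3.2 is a version of it. Our method combines asymmetric acceleration [5, 12], sliding [7], an extragradient correction [10], and descent on the Moreau envelope [3].

### 1.5. Main contributions.

For $\theta\in[1/a,a]$, define
$$P(\theta):=a+s\sqrt{a\theta}+\nu_{\rm p}(1+\theta^2),\qquad Q(\theta):=a+b\sqrt{a/\theta}+\nu_{\rm d}(1+\theta^{-2}).\tag{1.3}$$

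First, suppose $K,a,b$ exceed an absolute constant. We prove that every achievable pair dominates a constant multiple of $(KP(\theta),KQ(\theta))$ for some $\theta$ (Theorem 4.3). The hard instances have $g\equiv0$, and $r$ is the indicator of a product of Euclidean balls.

Second, we attain every point of this curve up to a constant factor (Theorem 5.3). The method uses only gradient calls and the Bregman proximal projections (BPPs) of [19]. It works in normed spaces, with constants depending on the geometry.

Third, we read off how far the bounds of [19] can be improved (Table 1). The second row is the most unexpected. The exponents $4$ and $3$ are each attainable, but not together. Keeping the dual count at $\varepsilon^{-3}$ forces $\varepsilon^{-6}$ primal calls. Keeping the primal count at $\varepsilon^{-4}$ forces $\varepsilon^{-7/2}$ dual calls.

**Table 1.** Achievable pairs when $K,a,b$ are large. In the last three rows, all parameters except $\varepsilon$ are fixed.

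| Noise | $(N_{\rm p},N_{\rm d})$ in [19], up to logarithms | Necessary and sufficient, up to constants |
|---|---|---|
| none | $(Ks(a+b),\ K(a+b))$ | $N_{\rm p}\gtrsim K(s+a)$, $\ N_{\rm d}\gtrsim K(a+b)$, $\ N_{\rm p}N_{\rm d}\gtrsim K^2sab$ |
| primal | $(\varepsilon^{-6},\varepsilon^{-6})$ | $N_{\rm p}\gtrsim\varepsilon^{-4}$, $\ N_{\rm d}\gtrsim\varepsilon^{-3}$, $\ N_{\rm p}N_{\rm d}^4\gtrsim\varepsilon^{-18}$ |
| dual | $(\varepsilon^{-6},\varepsilon^{-6})$ | $N_{\rm p}\gtrsim\varepsilon^{-3}$, $\ N_{\rm d}\gtrsim\varepsilon^{-6}$ |
| both | $(\varepsilon^{-6},\varepsilon^{-6})$ | $N_{\rm p}\gtrsim\varepsilon^{-4}$, $\ N_{\rm d}\gtrsim\varepsilon^{-6}$ |

### 1.6. Organization.

Sections 2 and 3 build convex-concave functions through which information travels slowly. Section 4 joins them into a non-convex instance and proves the lower bound. Section 5 gives the method. Section 6 derives Table 1, and Section 7 lists open problems. Three technical proofs are in the appendices.

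## 2. Preliminaries.

### 2.1. Conventions.

Unless stated otherwise, $O(\cdot)$ and $\gtrsim$ hide absolute constants. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

All functions that we construct have locally Lipschitz gradients on the whole space. We may therefore check curvature bounds on the Hessian, which exists almost everywhere. If $S$ is $\mu$-strongly convex-concave, then $\mathcal G_S:=(\nabla_xS,-\nabla_yS)$ is $\mu$-strongly monotone.

Rescaling $x$, $y$ and the objective leaves (1.2) unchanged, and can give $(\gamma,\varepsilon,R_{\mathcal Y})$ any positive values. Until Section 4.3, we treat $s,b\ge1$, the integer $a\ge1$, and $\nu_{\rm p},\nu_{\rm d}\ge0$ as free parameters.

### 2.2. Chains.

Let $Z$ be a convex body of points $z=(x,y)$ that is stable under setting coordinates to zero. Give each coordinate a *label*, the smallest label being $0$. A vector *vanishes above $t$* if its coordinates with labels greater than $t$ are zero.

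**Definition 2.1.** A function $F$ is a *chain* on $Z$ with *steps* $h_{\rm p},h_{\rm d}\ge0$ and *leaks* $G_{\rm p},G_{\rm d}\in(0,\infty]$ if the following holds whenever $z\in Z$ vanishes above some $t\ge0$. The vector $\nabla_xF(z)$ vanishes above $t+h_{\rm p}$, and its part above $t$ has norm at most $G_{\rm p}$. The same is true of $\nabla_yF(z)$ with $h_{\rm d},G_{\rm d}$.

The *speeds* of the chain are $\tau_{\rm p}:=h_{\rm p}\pi_{\rm p}$ and $\tau_{\rm d}:=h_{\rm d}\pi_{\rm d}$, where
$$\pi_{\rm p}:=\min\{1,4G_{\rm p}^2/\nu_{\rm p}\},\qquad \pi_{\rm d}:=\min\{1,4G_{\rm d}^2/\nu_{\rm d}\}.$$
A ratio with zero denominator is read as $+\infty$.

The speeds will bound the expected progress per call. To handle randomized methods, we need chains that ignore tiny coordinates.

**Lemma 2.2.** Let $F$ be a chain on $Z$ and let $\eta>0$. There are $\delta\in(0,1]$ and a function $\widetilde F$ with the following properties on $Z$.

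(a) $|\widetilde F-F|\le\eta$ and $\|\nabla\widetilde F-\nabla F\|\le\eta$.

(b) Almost everywhere, $\nabla^2\widetilde F$ is within $\eta$ in operator norm of a convex combination of Hessians of functions $F\circ\Pi$, where each $\Pi$ is a coordinate projection.

(c) Let $t(z)$ be the largest label of a coordinate with $|z_j|\ge\delta$, or $0$ if there is none. Then $\nabla_x\widetilde F(z)$ vanishes above $t(z)+h_{\rm p}$, and its part above $t(z)$ has norm at most $2G_{\rm p}$. The same holds for $\nabla_y\widetilde F(z)$ with $h_{\rm d},2G_{\rm d}$.

*Proof.* See Appendix A. ∎

## 3. Important lemmas.

### 3.1. Rails and gates.

A *rail* acts like the penalty $(X-X')^2$ but takes $m$ steps to cross.

**Lemma 3.1.** For each integer $m\ge1$ there is a quadratic form $W_m(X,X',\xi)$ on $\mathbb R^2\times\mathbb R^{3m}$, with Hessian $O(m^2)$, such that
$$\min_\xi W_m=(X-X')^2\qquad\text{and}\qquad\|\xi\|^2=O(W_m+X^2).$$
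Its variables can be placed in $[0,1]$, with $X$ at $0$ and $X'$ at $1$, so that $W_m$ is a sum of squares of linear forms, each involving positions at most $1/m$ apart.

*Proof.* Let $\xi_-$ and $\xi_+$ be $m^{-1/2}$ times the sums of the first and of the last $m$ entries of $\xi$. Put
$$E^2=m^2\sum_j(\xi_j-\xi_{j+1})^2,\qquad \widetilde W=(X-\xi_-)^2+E^2+(X'-\xi_+)^2.$$
Any two entries of $\xi$ differ by at most $\sqrt{3/m}\,E$. Hence $|\xi_--\xi_+|\le\sqrt3E$ and $\|\xi\|\le\sqrt3|\xi_-|+3E$.

The form $\min_\xi\widetilde W$ is nonnegative and vanishes when $X=X'$, so it equals $c_m(X-X')^2$. Cauchy–Schwarz gives $c_m\ge1/5$, and a constant $\xi$ gives $c_m\le1/2$. Set $W_m=\widetilde W/c_m$, and place $\xi_j$ at $\min\{1,(j-m)_+/m\}$. ∎

Note that $W_m-(X-X')^2$ is a nonnegative quadratic form, so it is convex.

A *gate* couples two pairs $z=(X,Y)$ and $z'=(X',Y')$ without revealing the second. Write $d=(d_1,d_2)=z-z'$.

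**Lemma 3.2.** There are a function $\phi(z,z')$ with $O(1)$-Lipschitz gradient and an absolute constant $C_1\ge1$ such that:

(a) $\phi(0)=0$, $\nabla\phi(0)=0$, and $\nabla_{z'}\phi(z,0)=0$ for all $z$;

(b) $\phi+C_1(d_1^2-d_2^2)$ is convex in $(X,X')$ and concave in $(Y,Y')$;

(c) on $\{0<X'<X<2X',\ 0<Y'<Y<2Y'\}$, the function in (b) equals $-X'd_2+\Psi_0(d)$. Here $\Psi_0$ is convex-concave on $\mathbb R^2$, has $O(1)$-Lipschitz gradient, and satisfies $\nabla\Psi_0(0)=0$.

*Proof.* See Appendix B. ∎

### 3.2. Ladders.

Fix $\theta\in[1,a]$ and put
$$u=\sqrt{a/\theta},\qquad v=\sqrt{a\theta},\qquad m=\lceil s/u\rceil,\qquad n=\lceil b/v\rceil,\qquad \ell=\frac1{\theta\sqrt a}.$$
Thus $uv=a$ and $1\le u\le v\le a$. Define the clipping function
$$\mathrm{cl}(t)=\int_0^t\big(1-\chi(|t'|/\ell)\big)\,dt'.$$
It equals $t$ on $[-\ell,\ell]$, and satisfies $|\mathrm{cl}|\le2\ell$, $|\mathrm{cl}'|\le1$ and $|\mathrm{cl}''|=O(1/\ell)$.

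Table 2 lists four *links* $\Lambda$. The variables $X,X',\xi$ are primal, the variables $Y,Y',\zeta$ are dual, and $C_2$ is a large absolute constant. The *mirror image* of a row is obtained by negating $\Lambda$, exchanging primal and dual variables, and exchanging $s\leftrightarrow b$ and ${\rm p}\leftrightarrow{\rm d}$.

**Table 2.** The links. Each is repeated $k$ times.

| | Link $\Lambda$ | $k$ | Requires | $\tau_{\rm p}$ at most | $\tau_{\rm d}$ at most |
|---|---|---|---|---|---|
| I | $W_{\lceil s\rceil}(X,X',\xi)$ | $1$ | | $1/s$ | $0$ |
| II | $-aX'(Y-Y')$ | $a$ | | $O(1/(a+\nu_{\rm p}))$ | $0$ |
| III | $-aX'\,\mathrm{cl}(Y-Y')-2C_2v^2W_n(Y,Y',\zeta)$ | $a$ | $v\le b$ | $16/(\theta^2\nu_{\rm p})$ | $1/(bu)$ |
| IV | $\phi(uX,vY,uX',vY')+2C_1[u^2W_m(X,X',\xi)-v^2W_n(Y,Y',\zeta)]$ | $a$ | $u\le s$, $v\le b$ | $1/(sv)$ | $1/(bu)$ |

Link III explains the fourth power in Table 1. A method can cross it by detecting a primal signal proportional to $\ell$, at a cost proportional to $\ell^{-2}$. It can instead follow the dual rail. Concavity forces that rail to have weight proportional to $1/\ell$, so its length is proportional to $\ell^{1/2}$.

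**Lemma 3.3.** There are absolute constants $\mu\in(0,1]$ and $R\ge6$ with the following property. For each row of Table 2, and each mirror image, there is a function $S$ on a box $\prod_j[-\rho_j,\rho_j]$ with $0<\rho_j\le R$. It has two distinguished dual coordinates $y_{\rm in},y_{\rm out}$, and satisfies:

(a) $S$ is $\mu$-strongly convex-concave, $S(0)=0$ and $\nabla S(0)=0$. Its Lipschitz parameters $L_{xx},L_{xy},L_{yy}$ are $O(s^2),O(a),O(b^2)$.

(b) For some $|\alpha|=O(1)$, the function $S+\alpha y_{\rm in}$ has a critical point $z^*$ with $y^*_{\rm out}=2$, $\|z^*\|\le R$, and $|z_j^*|\le\rho_j/2$ for all $j$.

(c) $S$ is a chain with labels in $[0,1]$ and the listed speeds. The labels of $y_{\rm in}$ and $y_{\rm out}$ are $0$ and $1$.

We call $S$ a *ladder*.

*Proof.* Take nodes $z_i=(X_i,Y_i)\in[-6/\sqrt k,6/\sqrt k]^2$ for $0\le i\le k$. Let $T=\sum_{i=1}^k\Lambda(z_{i-1},z_i)$, where each link has its own rail variables. These are unrestricted for now.

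*The critical point.* Define $z^*$ by $z_i^*=k^{-1/2}(3-i/k)(1,1)$, with every rail at its minimizer. The rail derivatives of $T$ vanish at $z^*$. We claim that, at $z^*$,
$$\nabla_{z_i}T=k^{-1/2}(-1,1)\ \ (0<i<k),\qquad\|\nabla_{z_0}T\|+\|\nabla_{z_k}T\|=O(\sqrt k),\qquad(\partial_{Y_k}-\partial_{X_k})T\ge2\sqrt k.\tag{3.1}$$

For link I there are no interior nodes, and $\partial_{X_0}T=-\partial_{X_1}T=2$.

For links II–IV, all differences $z^*_{i-1}-z^*_i$ equal $d^*=a^{-3/2}(1,1)$. By Lemmas 3.1 and 3.2(c), and since $\ell\ge a^{-3/2}$, each link has at $z^*$ the same node gradient as
$$-aX'(Y-Y')+\Psi(z-z').$$
Here $\Psi$ is convex-concave, $\nabla\Psi(0)=0$, and $\nabla\Psi$ is $O(a^2)$-Lipschitz. The $\Psi$ terms cancel at interior nodes, which gives the first claim. The second holds because $\|\nabla\Psi(d^*)\|=O(\sqrt a)$. Finally,
$$(\partial_{Y_k}-\partial_{X_k})T=2\sqrt a+a^{-1/2}+(\partial_1\Psi-\partial_2\Psi)(d^*),$$
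and the last term is nonnegative by monotonicity of $\mathcal G_\Psi$. Mirroring preserves (3.1).

At the two ends, use $(\hat X_i,\hat Y_i)=\sqrt k\,z_i$ as coordinates. Put $y_{\rm in}=\hat Y_0$, $y_{\rm out}=\hat Y_k$ and
$$S=T+\sum_{0<i<k}\frac{X_i^2-Y_i^2}{2(3-i/k)}+\sum_{i\in\{0,k\}}\Big[\frac{\mu_i}2(\hat X_i^2-\hat Y_i^2)+\mu_i'\hat X_i\hat Y_i\Big].$$
By (3.1), the interior derivatives of $S$ vanish at $z^*$. Write $(T_1,T_2)=k^{-1/2}\nabla_{z_k}T(z^*)$. The choices $\mu_k=(T_2-T_1)/4\ge1/2$ and $\mu_k'=-(T_1+T_2)/4$ cancel both derivatives at node $k$. Take $\mu_0=1$, and choose $\mu_0'$ to cancel the $\hat X_0$-derivative. Call the remaining derivative $-\alpha$. All these coefficients are $O(1)$.

*Curvature.* Each link stays convex-concave when half of every rail term is removed. For link IV this is Lemma 3.2(b). For link III, the second derivative of $aX'\mathrm{cl}(d_2)$ in $d_2$ is $O(\sqrt a/\ell)=O(v^2)$ on the box, so a large $C_2$ suffices. By Lemma 3.1, the removed halves and the node terms together are strongly convex-concave, with an absolute modulus $\mu$.

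Each variable occurs in at most two links. The requirements in Table 2 give $um\le2s$ and $vn\le2b$ wherever these rails occur. The change of end coordinates does not increase any Lipschitz parameter. This proves (a).

Strong monotonicity between $0$ and $z^*$ gives $\|z^*\|\le|\alpha|/\mu$. Choose $R\ge\max\{6,2|\alpha|/\mu\}$ and restrict the rail variables to $[-R,R]$. This proves (b).

*Labels.* Give node $i$ the label $i/k$. Map the rail positions of link $i$ linearly onto $[(i-1)/k,i/k]$. Node terms involve a single label. A rail of length $m$ extends the support of the gradient on its own side by at most $1/(km)$. The gate does not extend it, by Lemma 3.2(a). This settles links I and IV, since $am\ge sv$ and $an\ge bu$.

In links II and III, the coupling term has zero $Y'$-derivative when $X'=0$. Its $X'$-derivative vanishes when $Y=Y'=0$. In absolute value, that derivative is at most $6\sqrt a$ in link II when $Y'=0$, and at most $2a\ell=2\sqrt a/\theta$ in link III. So $h_{\rm p}=1/a$ with these leaks, which gives the listed speeds. ∎

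## 4. The lower bound.

### 4.1. A non-convex chain of ladders.

We join $J$ copies of a ladder so that only one is active at a time. This lets all copies share a dual ball of constant radius.

Let $z^1,\dots,z^J$ be the variables of the copies. Add primal variables $w_1,\dots,w_J\in[-6,6]$ and set $w_0=2$. With $p_i=\chi(w_{i-1})(1-\chi(w_i))$, define
$$F=\sum_{i=1}^J\Big[S(z^i)+p_i\big(\alpha y^i_{\rm in}-\mu w_iy^i_{\rm out}\big)-B_1w_{i-1}\chi(w_i)-\frac{B_2}2w_i|w_i|\Big].\tag{4.1}$$
Here $B_1=\mu R+1$, and $B_2$ is a large absolute constant. The domain is $Z=\mathcal X_0\times\mathcal Y_0$, where $\mathcal X_0$ is the primal box and $\mathcal Y_0$ is the dual box intersected with $\{\|y\|\le R\}$. We keep the notation $\rho_j$ for the half-widths of the boxes.

The terms other than $S$ are affine in $y$ and have Hessian $O(1)$ on $Z$. So $F$ is concave in $y$ and $O(1)$-weakly convex in $x$, with Lipschitz parameters $O(s^2),O(a),O(b^2)$. Since $S(0,y)\le0\le S(x,0)$, we also have $F(0,y)\le O(1)$ and $F(x,0)\ge-O(J)$.

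Shift the labels of copy $i$ by $i-1$, and give $w_i$ the label $i$. With the convention $\chi(w_{J+1})=0$,
$$\partial_{w_i}F=-B_2|w_i|-\mu p_iy^i_{\rm out}-B_1\chi(w_{i+1})+\chi'(w_i)\cdot O(B_1).\tag{4.2}$$
Suppose $z$ vanishes above $t$. For $i>t$, both (4.2) and the coefficient $p_iw_i$ of $y^i_{\rm out}$ vanish. For $i-1>t$, we have $p_i=0$ and $z^i=0$. Hence $F$ is a chain with the same steps and leaks as $S$.

**Lemma 4.1.** Let $z=(x,y)\in Z$. Suppose there are $\epsilon_j\ge0$ with $\sum_j\epsilon_j^2\le(\mu/4)^2$ such that
$$\partial_jF(z)\,(z_j-c)\le\epsilon_j|z_j-c|\quad\text{for every primal coordinate $j$ and all }|c|\le\rho_j/2,\tag{4.3}$$
$$\langle\nabla_yF(z),y'-y\rangle\le(\mu/4)\|y'-y\|\quad\text{for all }y'\in\mathcal Y_0.\tag{4.4}$$
Then $w_J>2$.

*Proof.* Taking $c=3$ in (4.3) shows that
$$w_i\le2\ \Longrightarrow\ \partial_{w_i}F\ge-\mu/4.\tag{4.5}$$
If $w_i\le-1$ or $1\le w_i\le2$, then (4.2) is at most $-1$ for large $B_2$. So each $w_i$ satisfies $|w_i|<1$ or $w_i>2$. If $|w_i|<1$ and $w_{i+1}>2$, then (4.2) is at most $\mu R-B_1=-1$, which is also impossible.

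Suppose $w_J\le2$. Then for some $i\ge1$ the variables $w_1,\dots,w_{i-1}$ exceed $2$, and $w_i,\dots,w_J$ lie in $(-1,1)$. Thus $p_i=1$, and all other $p_{i'}$ vanish.

Let $\bar z=(z^1,\dots,z^J)$. Let $z^\circ$ equal $z^*$ in copy $i$ and $0$ in the other copies. Let $\mathcal G$ be the monotone operator of $\sum_{i'}S(z^{i'})$. By Lemma 3.3(b), the ladder part of $(\nabla_xF,-\nabla_yF)(z)$ differs from $\mathcal G(\bar z)-\mathcal G(z^\circ)$ by a vector of norm $\mu|w_i|\le\mu$. Testing (4.3) and (4.4) against $z^\circ$ gives
$$\mu\|\bar z-z^\circ\|^2\le\langle\mathcal G(\bar z)-\mathcal G(z^\circ),\bar z-z^\circ\rangle\le(\mu/2+\mu)\|\bar z-z^\circ\|.$$
Hence $y^i_{\rm out}\ge2-3/2$. Now (4.2) is at most $-\mu/2$, contradicting (4.5). ∎

### 4.2. From chains to randomized methods.

**Proposition 4.2.** There is an absolute constant $C_0\ge1$ with the following property. Suppose $(N_{\rm p},N_{\rm d})$ is achievable for
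$$(\gamma,L_{xx},L_{xy},L_{yy},\Delta)=C_0(1,s^2,a,b^2,J),\quad R_{\mathcal Y}=R,\quad\varepsilon=\mu/16,\quad\sigma_x^2=\nu_{\rm p},\quad\sigma_y^2=\nu_{\rm d}.$$
Then $\tau_{\rm p}N_{\rm p}+\tau_{\rm d}N_{\rm d}\ge J/4$ for every ladder of Lemma 3.3.

*Proof.* *The instance.* Apply Lemma 2.2 to (4.1) with $\eta=\mu/(16R)$. Replace each coordinate $j$ by a block in $\mathbb R^M$, and draw independent uniform unit vectors $e_j\in\mathbb R^M$. For a point $(x,y)$ of the enlarged space, let $z_j$ be the inner product of its $j$-th block with $e_j$.

Define $\mathcal X$ and $\mathcal Y$ by bounding the norm of block $j$ by $\rho_j$, and in addition requiring $\|y\|\le R$. These sets do not depend on the $e_j$, and $z\in Z$ on them. Set
$$\Phi(x,y)=\widetilde F(z)-\eta\|y\|^2,\qquad r=\iota_{\mathcal X},\qquad g\equiv0,\qquad x^1=0,\qquad y_0=0.$$
Each $F\circ\Pi$ satisfies the curvature bounds of $F$. So by Lemma 2.2(a,b), this instance has the required parameters once $C_0$ is large.

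*The oracles.* A primal call tosses a coin $\mathsf B\sim\mathrm{Bernoulli}(\pi_{\rm p})$. It multiplies the part of $\nabla_x\widetilde F(z)$ above $t(z)$ by $\mathsf B/\pi_{\rm p}$, and returns entry $j$ times $e_j$ in block $j$. A dual call does the same with $\pi_{\rm d}$, and adds $-2\eta y$. Both estimates are unbiased. By Lemma 2.2(c), their variances are at most $\nu_{\rm p}$ and $\nu_{\rm d}$.

*Progress.* Suppose $\tau_{\rm p}N_{\rm p}+\tau_{\rm d}N_{\rm d}<J/4$. Start a clock at $0$, and advance it by $h_{\rm p}$ or $h_{\rm d}$ whenever the corresponding coin shows $1$. Its final mean is less than $J/4$, so it reaches $J$ with probability at most $1/4$.

Count the output, paired with $y=0$, as a last query, and let $N=N_{\rm p}+N_{\rm d}+1$. Call a query *tame* if $t(z)$ is at most the clock value just before it. By Lemma 2.2(c), the answer to a tame query contains $e_j$ only if the updated clock has reached the label of $j$. Consider a simulated run in which all other $e_j$-terms are deleted from the answers. The two runs agree up to and including the first query that is not tame.

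In the simulated run, fix $j$ and condition on the method's seed, the coins and the other unit vectors. Until the clock reaches the label of $j$, the answers depend on $e_j$ only through its inner products with the $j$-th blocks of the queries. Given these, the component of $e_j$ orthogonal to the earlier blocks is rotation invariant.

Each new Gram–Schmidt direction therefore has mean squared inner product at most $1/(M-N)$ with $e_j$. So the projection of $e_j$ onto the span of these blocks has mean squared norm at most $N/(M-N)$. The blocks have norm at most $R$, and $\delta$ does not depend on $M$. By Markov's inequality and a union bound over $j$, all queries are tame with probability at least $7/8$ when $M$ is large.

Hence, with probability at least $5/8$, the output $x$ has $|w_J|<\delta\le1$.

*Such an output is not $\varepsilon$-NS.* Suppose it is. Let $\hat x=\mathsf{prox}(q,x,\lambda)$ and $\psi=(x-\hat x)/\lambda$. Then $\|\psi\|\le\varepsilon$ and $\|x-\hat x\|\le\varepsilon$, so $w_J<2$ at $\hat x$.

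The proximal problem is strongly convex in $x$ and concave on a compact dual set, so it has a saddle point $(\hat x,\hat y)$. Let $z$ denote the coordinates of this point. Primal optimality in block $j$ reads
$$\psi_{(j)}=\partial_j\widetilde F(z)\,e_j+n_j\hat x_{(j)},\qquad n_j\ge0,\qquad n_j=0\ \text{ unless }\|\hat x_{(j)}\|=\rho_j.$$
If $|z_j|\le\rho_j/2$, then $|\partial_j\widetilde F(z)|\le2\|\psi_{(j)}\|$; when $n_j>0$, this follows by projecting orthogonally to $\hat x_{(j)}$. If $|z_j|>\rho_j/2$, then $\partial_j\widetilde F(z)=\langle\psi_{(j)},e_j\rangle-n_jz_j$, and $z_j(z_j-c)\ge0$ for $|c|\le\rho_j/2$. In both cases (4.3) holds with
$$\epsilon_j=2\|\psi_{(j)}\|+|\partial_j(F-\widetilde F)(z)|.$$
The vector $(\epsilon_j)$ has norm at most $2\varepsilon+\eta\le\mu/4$.

Because of the term $-\eta\|y\|^2$, each block of the maximizer $\hat y$ is parallel to its $e_j$. Dual optimality then gives (4.4), since $(1+2R)\eta\le\mu/4$. Lemma 4.1 yields $w_J>2$, a contradiction.

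The success probability, averaged over the $e_j$, is thus at most $3/8$. So it is below $1/2$ on some instance. ∎

### 4.3. The bound.

We now return to the meaning (1.2) of the parameters.

**Theorem 4.3.** There are absolute constants $c,C>0$ such that the following holds whenever $K,a,b\ge C$. If $(N_{\rm p},N_{\rm d})$ is achievable, then for some $\theta\in[1/a,a]$,
$$N_{\rm p}\ge cKP(\theta)\qquad\text{and}\qquad N_{\rm d}\ge cKQ(\theta).$$

*Proof.* By rescaling, Proposition 4.2 applies with the same $s$, and with its parameters $J,a,b,\nu_{\rm p},\nu_{\rm d}$ equal to small constant multiples of $K,a,b,\nu_{\rm p},\nu_{\rm d}$. We round the first two down to integers. This changes $P$ and $Q$ by constant factors and only shrinks the interval for $\theta$. So we may work with the parameters of the proposition.

Links I and II and their mirror images give
$$N_{\rm p}\gtrsim J(s+a+\nu_{\rm p}),\qquad N_{\rm d}\gtrsim J(b+a+\nu_{\rm d}).\tag{4.6}$$
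In particular, $N_{\rm p}\gtrsim JP(1/a)$ and $N_{\rm d}\gtrsim JQ(a)$.

We claim that every $\theta\in[1/a,a]$ satisfies $N_{\rm p}\gtrsim JP(\theta)$ or $N_{\rm d}\gtrsim JQ(\theta)$. By mirror symmetry, assume $\theta\ge1$. Then
$$P(\theta)\le a+sv+2\theta^2\nu_{\rm p},\qquad Q(\theta)\le a+bu+2\nu_{\rm d}.$$
If $bu\le a$ or $N_{\rm d}\ge Jbu/8$, then (4.6) gives $N_{\rm d}\gtrsim JQ(\theta)$.

Otherwise $v<b$ and $N_{\rm d}/(bu)<J/8$. Link III then gives $N_{\rm p}\gtrsim J\theta^2\nu_{\rm p}$. If $u\le s$, link IV gives $N_{\rm p}\gtrsim Jsv$. If $u>s$, the same bound follows from $sv<a$ and (4.6). Thus $N_{\rm p}\gtrsim JP(\theta)$, which proves the claim.

For small $c$, the sets $\{\theta:N_{\rm p}\ge cJP(\theta)\}$ and $\{\theta:N_{\rm d}\ge cJQ(\theta)\}$ are therefore closed, nonempty, and cover $[1/a,a]$. Since the interval is connected, they intersect. ∎

## 5. A method that attains the whole frontier.

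In this section the norms are arbitrary. Let $\kappa\ge1$ be such that $\mathbb E\|\sum_i\xi_i\|_*^2\le\kappa\sum_i\mathbb E\|\xi_i\|_*^2$ for martingale differences in either dual space. We can take $\kappa=1$ if the instance is Hilbertian. With exact gradients this inequality is not needed, and we also set $\kappa=1$.

### 5.1. An approximate proximal step.

Let $\varphi=h+\zeta+\omega$ on a closed convex set with DGF $\omega$. Here $\zeta$ is convex with computable BPPs. The function $h$ is convex and $L$-smooth, and has unbiased gradient estimates of variance at most $\sigma^2$.

**Lemma 5.1.** Let $\beta>0$, and let $n\ge5\sqrt{L/\beta}$ be a positive integer. There is a procedure $\mathsf{Step}(\varphi,\beta,u_0,n)$ that uses $n$ gradient estimates and $n+1$ BPPs, and returns $(u',u^+)$ such that for all feasible $u$,
$$\varphi(u')+\tfrac\beta3\big[D(u',u_0)+D(u^+,u_0)\big]\le\varphi(u)+\beta D(u,u_0)-(\beta+1)D(u,u^+)+\langle\xi,u-u_0\rangle+e.\tag{5.1}$$
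The random errors $\xi,e$ do not depend on $u$. They satisfy $\mathbb E\xi=0$, $\mathbb E\|\xi\|_*^2\le2\kappa\sigma^2/n$ and $\mathbb Ee\le4\sigma^2/(\beta n)$.

*Proof.* See Appendix C. ∎

### 5.2. A method for convex-concave saddle-point problems.

Consider
$$S(x,y)=\omega_{\mathcal X}(x)+r(x)+\Psi(x,y)-\bar g(y),\qquad\bar g:=g+\omega_{\mathcal Y}.\tag{5.2}$$
Here $\Psi$ is convex-concave, with Lipschitz parameters $s^2,a,b^2$, where $a\ge1$, and gradient variances $\nu_{\rm p},\nu_{\rm d}$. Let $(x^*,y^*)$ be the saddle point and $S^*$ its value.

**Algorithm 1.** The input is $(x_0,y_0)$, a parameter $\theta\in[1,a]$ and a tolerance $\eta\in(0,1]$. Set $\beta=36a$, $T=\lceil\beta+1\rceil$, $\bar y_0=y_0$ and $p_0=0$. For $t=1,\dots,T$, put $A_t=\min\{\theta,(t+1)/2\}$ and
$$\Gamma_t(x,y)=A_t\Big[\Psi\Big(x,\frac{(A_t-1)\bar y_{t-1}+y}{A_t}\Big)+r(x)\Big]+\omega_{\mathcal X}(x)-(A_t-1)\langle p_{t-1},x\rangle-\bar g(y),$$
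and perform the following steps.

1. $(x_t',\cdot)=\mathsf{Step}(\Gamma_t(\cdot,y_{t-1}),\ \beta/6,\ x_{t-1},\ n)$.
2. $(y_t',y_t)=\mathsf{Step}(-\Gamma_t(x_t',\cdot),\ \beta,\ y_{t-1},\ n_t)$.
3. $(x_t'',x_t)=\mathsf{Step}(\Gamma_t(\cdot,y_t'),\ \beta,\ x_{t-1},\ n)$.
4. $A_t\bar y_t=(A_t-1)\bar y_{t-1}+y_t'$.
5. $A_tp_t=(A_t-1)p_{t-1}+\beta\nabla\omega_{\mathcal X}(x_{t-1})-(\beta+1)\nabla\omega_{\mathcal X}(x_t)$.

With a large absolute constant $C$, the sample sizes are
$$n=1+\Big\lceil5s\sqrt{\theta/a}+\frac{C\kappa\theta^2\nu_{\rm p}}{a\eta}\Big\rceil,\qquad n_t=1+\Big\lceil\frac b{\sqrt{aA_t}}+\frac{C\kappa\nu_{\rm d}}{a\eta}\Big\rceil.$$
For $\theta\in[1/a,1)$, exchange the two players and use $1/\theta$.

The smooth part of $\Gamma_t$ has Lipschitz parameters $A_ts^2,\ a,\ b^2/A_t$ and variances $A_t^2\nu_{\rm p},\ \nu_{\rm d}$. So Lemma 5.1 applies to all three calls. The weight $A_t$ moves work from the dual side to the primal side while leaving the coupling unchanged.

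**Proposition 5.2.** Let $V_t=D(x^*,x_t)+D(y^*,y_t)$. Algorithm 1 gives $\mathbb EV_T\le V_0/2+\eta$, using $O(\kappa P(\theta)/\eta)$ primal and $O(\kappa Q(\theta)/\eta)$ dual calls.

*Proof.* By symmetry, assume $\theta\ge1$. The counts follow from $T=O(a)$ and $\sum_{t\le T}A_t^{-1/2}=O(a/\sqrt\theta)$.

All iterates are square integrable. Indeed, $\mathcal Y$ is bounded, $\nabla\omega_{\mathcal X}$ is Lipschitz, and a BPP is Lipschitz in its linear term.

*One iteration.* Let $(\xi^i,e^i)$ be the errors in step $i$. Abbreviate
$$D'_t=D(x_t',x_{t-1}),\quad D''=D(x_t'',x_{t-1}),\quad D^+=D(x_t,x_{t-1}),\quad D^y=D(y_t',y_{t-1}).$$
Put $\delta_x(x)=\beta D(x,x_{t-1})-(\beta+1)D(x,x_t)$, and define $\delta_y$ in the same way. Apply (5.1) in steps 1, 2 and 3 at $x_t''$, at $y^*$ and at an arbitrary $x$, respectively:
$$\begin{aligned}
\Gamma_t(x_t',y_{t-1})-\Gamma_t(x_t'',y_{t-1})+2aD_t'&\le6aD''+\langle\xi^1,x_t''-x_{t-1}\rangle+e^1,\\
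\Gamma_t(x_t',y^*)-\Gamma_t(x_t',y_t')+12aD^y&\le\delta_y(y^*)+\langle\xi^2,y^*-y_{t-1}\rangle+e^2,\\
\Gamma_t(x_t'',y_t')-\Gamma_t(x,y_t')+12a(D''+D^+)&\le\delta_x(x)+\langle\xi^3,x-x_{t-1}\rangle+e^3.
\end{aligned}$$
The cross-Lipschitz bound gives
$$\begin{aligned}
\Gamma_t(x_t',y_t')-\Gamma_t(x_t'',y_t')-\Gamma_t(x_t',y_{t-1})+\Gamma_t(x_t'',y_{t-1})&\le a\|x_t'-x_t''\|\,\|y_t'-y_{t-1}\|\\
&\le a(D_t'+D''+2D^y).
\end{aligned}$$
Add these four inequalities and use $\langle\xi^1,x_t''-x_{t-1}\rangle\le aD''+\|\xi^1\|_*^2/(2a)$. We obtain
$$\Gamma_t(x_t',y^*)+aD_t'+aD^+\le\Gamma_t(x,y_t')+\delta_x(x)+\delta_y(y^*)+\langle\xi^3,x-x_{t-1}\rangle+e_t,\tag{5.3}$$
where $e_t=e^1+e^2+e^3+\|\xi^1\|_*^2/(2a)+\langle\xi^2,y^*-y_{t-1}\rangle$.

*Return to $S$.* Define
$$l_t(x)=\omega_{\mathcal X}(x)-\omega_{\mathcal X}(x^*)+\langle p_t,x-x^*\rangle,\qquad E_t(x)=S(x,\bar y_t)-l_t(x)-S^*.$$
Then $E_t(x^*)\le0$. Step 5 says that $\delta_x(x)-\delta_x(x^*)=(A_t-1)l_{t-1}(x)-A_tl_t(x)$.

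Adding a constant to $\Gamma_t$ does not affect (5.3). So we may write
$$\Gamma_t=A_t[\Psi+r+\omega_{\mathcal X}]-(A_t-1)[l_{t-1}(x)+\bar g(\bar y_{t-1})]-\bar g(y),$$
with $\Psi$ evaluated as in Algorithm 1. Concavity of $\Psi$ in $y$, together with $S(x_t',y^*)\ge S^*$, gives
$$\Gamma_t(x_t',y^*)\ge A_tS^*+(A_t-1)E_{t-1}(x_t').$$
Convexity of $\bar g$ and steps 4 and 5 give
$$\Gamma_t(x,y_t')+\delta_x(x)\le A_tS^*+A_tE_t(x)+\delta_x(x^*).$$
Put $\mathcal L_{t-1}=\beta V_{t-1}-(A_t-1)E_{t-1}(x_t')-aD_t'$ for $t\le T$, and $\mathcal L_T=\beta V_T$. Then (5.3) becomes
$$(\beta+1)V_t-A_tE_t(x)+aD^+\le\mathcal L_{t-1}+\langle\xi^3,x-x_{t-1}\rangle+e_t\quad\text{for all }x\in\mathcal X.\tag{5.4}$$

*Telescoping.* For $t<T$ let
$$\vartheta_t=\frac{\beta+1}\beta\cdot\frac{A_{t+1}-1}{A_t}.$$
This lies in $[0,1]$, because $A_{t+1}\le A_t+1/2$ and $A_t\le(\beta+1)/2$. Combine (5.4) at $x'_{t+1}$, with weight $\vartheta_t$, and at $x^*$, with weight $1-\vartheta_t$. In the first of these, use
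$$\langle\xi^3,x'_{t+1}-x_{t-1}\rangle\le aD'_{t+1}+aD^++\|\xi^3\|_*^2/a.$$
For $t=T$, use only $x^*$ and set $\vartheta_T=0$. In all cases,
$$\mathcal L_t\le\frac\beta{\beta+1}(\mathcal L_{t-1}+e_t'),\qquad e_t':=e_t+\frac{\|\xi^3\|_*^2}a+(1-\vartheta_t)\langle\xi^3,x^*-x_{t-1}\rangle.$$
The inner products in $e_t'$ have mean zero. By Lemma 5.1 and the choice of sample sizes, $\mathbb Ee_t'\le\eta$. Since $A_1=1$, we have $\mathcal L_0\le\beta V_0$. Therefore
$$\mathbb EV_T\le\Big(\frac\beta{\beta+1}\Big)^TV_0+\eta\le V_0/2+\eta.\qquad∎$$

### 5.3. Primal and dual gradient complexities.

**Theorem 5.3.** Let Assumptions 1.1 and 1.2 hold, and let $K,a\ge1$. For every $\theta\in[1/a,a]$ there is a method that returns an $\varepsilon$-NS point with probability at least $3/4$. It uses $O(\kappa KP(\theta))$ primal and $O(\kappa KQ(\theta))$ dual calls, with at most two BPPs per call. The hidden constants depend only on $\beta_{\mathcal X}$.

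*Proof.* Rescale so that $\gamma=\varepsilon=R_{\mathcal Y}=1$, and put $\rho=1/(256\beta_{\mathcal X}^2)$. As in [19], let $q_\rho$ be $q$ with $\rho D(y,y_0)$ subtracted inside the maximum. Then $0\le q-q_\rho\le\rho$.

Given $x^k$, let $\hat x^k=\mathsf{prox}(q_\rho,x^k,1/2)$. This is the primal solution of a problem of the form (5.2), with dual DGF $\rho\,\omega_{\mathcal Y}$, norm $\sqrt\rho\|\cdot\|$ on $\mathcal Y$, and
$$\Psi(x,y)=\Phi(x,y)+\omega_{\mathcal X}(x)-2\langle\nabla\omega_{\mathcal X}(x^k),x\rangle+\rho\langle\nabla\omega_{\mathcal Y}(y_0),y\rangle.$$
The parameters of this problem are $s^2+\beta_{\mathcal X},\ a/\sqrt\rho,\ b^2/\rho,\ \nu_{\rm p},\ \nu_{\rm d}/\rho$. Run Algorithm 1 once from $(x^k,y_0)$ with $\eta=\rho/2$, and let $x^{k+1}$ be its last primal iterate. Proposition 5.2 gives
$$\mathbb E\big[D(\hat x^k,x^{k+1})\mid x^k\big]\le\tfrac12D(\hat x^k,x^k)+\rho.$$

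Let $\mathcal Q(x)=\min\{q_\rho+2D(\cdot,x)\}$. Using $\hat x^k$ as a candidate minimizer,
$$\mathcal Q(x^{k+1})\le\mathcal Q(x^k)-2D(\hat x^k,x^k)+2D(\hat x^k,x^{k+1}).$$
So $\mathbb E\mathcal Q$ decreases by at least $\mathbb ED(\hat x^k,x^k)-2\rho$ in iteration $k$. Its total decrease is at most $K+\rho$. Run $\lceil K/\rho\rceil+1$ iterations and output $x^k$ for a uniformly random $k$. Then $\mathbb E\|\hat x^k-x^k\|^2\le6\rho$.

The function $q+2D(\cdot,x^k)$ is 1-strongly convex, and $\hat x^k$ minimizes it to within $\rho$. Hence $\|\hat x^k-\mathsf{prox}(q,x^k,1/2)\|^2\le2\rho$. Therefore
$$\mathbb E\|x^k-\mathsf{prox}(q,x^k,1/2)\|^2\le16\rho=\tfrac14(2\beta_{\mathcal X})^{-2}.$$
Markov's inequality completes the proof. ∎

## 6. Consequences and discussions.

In this section $K,a,b$ are large, and we use Theorems 4.3 and 5.3 together.

### 6.1. Exact gradients.

**Corollary 6.1.** Let $\sigma_x=\sigma_y=0$. Up to absolute constants, $(N_{\rm p},N_{\rm d})$ is achievable if and only if
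$$N_{\rm p}\gtrsim K(s+a),\qquad N_{\rm d}\gtrsim K(a+b),\qquad N_{\rm p}N_{\rm d}\gtrsim K^2sab.$$
In particular, the least achievable value of $N_{\rm p}+N_{\rm d}$ is
$$\Theta\Big(\frac{\sqrt{\gamma L_{xx}}\,\Delta}{\varepsilon^2}+\frac{\gamma\Delta R_{\mathcal Y}}{\varepsilon^3}\Big[L_{xy}+\sqrt{\gamma L_{yy}}+L_{xy}^{1/2}(L_{xx}L_{yy})^{1/4}\Big]\Big).$$

*Proof.* Necessity follows from $P\ge s+a$, $Q\ge a+b$ and $PQ\ge sab$. For sufficiency, suppose $n_{\rm p}\ge s+a$, $n_{\rm d}\ge a+b$ and $n_{\rm p}n_{\rm d}\ge sab$. Choosing $\sqrt{a\theta}=\min\{a,n_{\rm p}/s\}$ gives $P(\theta)\le2n_{\rm p}$ and $Q(\theta)\le2n_{\rm d}$. The least total is then $\Theta(K(s+a+b+\sqrt{sab}))$, which is the displayed expression. ∎

Thus the dual complexity in [19] is optimal up to its logarithm. At the dual budget $O(K(a+b))$, the best primal count is $\Theta(K(a+s\min\{a,b\}))$, compared with $Ks(a+b)$ in [19]. So the factor $\sqrt{L_{xx}/\gamma}$ in that primal bound is unavoidable at this dual budget when $L_{xy}\asymp\sqrt{\gamma L_{yy}}$.

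### 6.2. The stochastic setting.

**Corollary 6.2.** Fix positive $\gamma,L_{xx},L_{xy},L_{yy},\Delta,R_{\mathcal Y}$ and the two variances, and let $\varepsilon\to0$. Up to constants independent of $\varepsilon$, the achievable pairs in the three noisy cases are those in Table 1.

*Proof.* We have $K\asymp\varepsilon^{-2}$, $s\asymp1$ and $a\asymp b\asymp\varepsilon^{-1}$. When they are nonzero, $\nu_{\rm p}\asymp\varepsilon^{-2}$ and $\nu_{\rm d}\asymp\varepsilon^{-4}$.

If $\sigma_y>0$, then $\theta=1$ minimizes both $P$ and $Q$ up to constants. This gives the last two rows.

If $\sigma_x>0=\sigma_y$, then every $\theta<1$ is dominated by $\theta=1$. For $1\le\theta\le a$,
$$KP(\theta)\asymp\varepsilon^{-4}\theta^2,\qquad KQ(\theta)\asymp\varepsilon^{-7/2}\theta^{-1/2}.$$
Eliminating $\theta$ gives the second row. ∎

The factor $\theta^2$ resembles the error accumulation of accelerated methods with inexact oracles [4]: accelerating the dual player amplifies primal noise. Theorem 4.3 shows that no method for (1.1) avoids this effect in the worst case.

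## 7. Conclusion and future work.

For Hilbertian problems with $K,a,b$ large, the curve $\theta\mapsto(KP(\theta),KQ(\theta))$ describes all optimal budget pairs up to absolute constants. In this regime it settles the first two open problems of [19]. Three questions remain.

First, link III uses the primal constraint to keep the clipped coupling concave. We do not know whether the law $N_{\rm p}N_{\rm d}^4\gtrsim\varepsilon^{-18}$ persists when $r\equiv0$.

Second, Lemma 2.2 leads to exponentially large dimension, and the lower bound excludes $L_{yy}=0$. It would be useful to remove both restrictions.

Third, Theorem 5.3 holds in every geometry allowed in [19], but our lower bound is Hilbertian. Particular non-Hilbertian geometries may have a better frontier.

## Appendix A. Proof of Lemma 2.2.

Let $0=t_0<\dots<t_I$ be the labels, $M_0$ the number of coordinates, and $L$ a Lipschitz constant of $\nabla F$ on $Z$. Let $\Pi_i$ keep the primal coordinates with labels at most $t_i+h_{\rm p}$ and the dual coordinates with labels at most $t_i+h_{\rm d}$. Put $F_i=F\circ\Pi_i$, so that $F_I=F$.

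For $i\ge1$, let $U_i=F_i-F_{i-1}$, and let $m_i(z)$ be the norm of the part of $z$ above $t_{i-1}$. If $m_i(z)=0$, the chain property gives $U_i(z)=0$ and $\nabla U_i(z)=0$. Hence, on $Z$,
$$\|\nabla U_i\|\le2Lm_i,\qquad|U_i|\le Lm_i^2.\tag{A.1}$$

Fix a small $\omega\in(0,1)$, and define $\delta$ by $\delta^2M_0=\omega^2e^{-1/\omega}$. Put
$$N_i(z)=\sum_{\text{label}(j)\ge t_i}(|z_j|-\delta)_+^2,\qquad\chi_i(z)=\chi\big(2+\omega\ln(N_i(z)/\omega^2)\big),\qquad\widetilde F=F_0+\sum_{i=1}^I\chi_iU_i,$$
with $\chi_i=0$ where $N_i=0$. Thus $\chi_i=0$ when $N_i\le\delta^2M_0$, and $\chi_i=1$ when $N_i\ge\omega^2$.

We have $m_i\le\sqrt{N_i}+\delta\sqrt{M_0}$. So $m_i\le2\omega$ wherever $\chi_i<1$, and $m_i\le2\sqrt{N_i}$ wherever $\chi_i$ is not locally constant. Since $\|\nabla N_i\|=2\sqrt{N_i}$ and $\|\nabla^2N_i\|\le2$,
$$\|\nabla\chi_i\|=O(\omega/\sqrt{N_i}),\qquad\|\nabla^2\chi_i\|=O(\omega/N_i).$$
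Combine these bounds with (A.1). The difference $F-\widetilde F=\sum_i(1-\chi_i)U_i$ and its gradient are $O(IL\omega)$, and
$$\nabla^2\widetilde F=\nabla^2F_0+\sum_i\chi_i\nabla^2U_i+O(IL\omega).$$
Because $1\ge\chi_1\ge\dots\ge\chi_I\ge0$, the main term is a convex combination of the $\nabla^2F_i$. For small $\omega$ this proves (a) and (b).

For (c), let $t(z)=t_i$. Near $z$, we have $\chi_{i'}=0$ for $i'>i$, and the other cutoffs depend only on coordinates with labels at most $t_i$. So $\widetilde F$ depends locally only on the coordinates kept by $\Pi_i$. This gives the support claims.

Let $z^-$ be $z$ with its part above $t_i$ removed. Then $\|z-z^-\|\le\omega$, so $\|\nabla\widetilde F(z)-\nabla F(z^-)\|=O((I+1)L\omega)$. For small $\omega$ this is at most $\min\{G_{\rm p},G_{\rm d}\}$, which gives the leak bounds. ∎

## Appendix B. Proof of Lemma 3.2.

Define
$$\psi(d)=-d_1d_2\,\chi(|d_2/d_1|),\qquad\varrho(d)=\big(d_2+\partial_1\psi(d),\ \partial_2\psi(d)\big),$$
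$$\psi_i(t,d)=t\,\varrho_i(d)\big[1-\chi(20|t|/\|d\|)\big]\quad(i=1,2),$$
$$H(X,X')=(X-2X')_+^2-2(X-X')_+^2+(-X)_+^2,$$
extending by continuity where a denominator vanishes. The functions $\psi,\psi_1,\psi_2$ are positively 2-homogeneous and smooth away from the origin. They therefore have Lipschitz gradients, as does $H$. For a constant $C$, set
$$\phi=-X'd_2+\psi(d)+\psi_1(X',d)+\psi_2(Y',d)+C\big[H(X,X')-H(Y,Y')\big].$$

(a) At $z'=0$, the $z'$-gradient of the first two terms is $-\varrho(d)$, and that of the next two is $\varrho(d)$. Also $\partial_{X'}H(X,0)=-4X_++4X_+=0$. Homogeneity gives the claims at the origin.

(b) We have $\varrho_1=0$ when $|d_2|\ge2|d_1|$. So on the support of $\psi_1(X',d)$,
$$|X'|\le\|d\|/10\le|d_1|/4,\qquad\text{and hence}\qquad|X|\ge3|X'|.$$
Likewise $\varrho_2=0$ when $|d_2|\le|d_1|$, so $|Y|\ge3|Y'|$ on the support of $\psi_2(Y',d)$.

The function
$$H+3d_1^2=(X-2X')_+^2+(-X)_+^2+2(X'-X)_+^2+(X-X')^2$$
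is convex. Its Hessian is uniformly positive definite on $\{|X|>2|X'|\}$, since one of the first two squares is active there. For large $C$, the sum $\psi_1+C(H+3d_1^2)$ is therefore convex in $(X,X')$.

The term $-X'd_2$ is linear in $(X,X')$. The terms $\psi$ and $\psi_2$ depend on $(X,X')$ only through $d_1$, with bounded second derivative. So $\phi+C_1d_1^2$ is convex in $(X,X')$ once $C_1-3C$ is large. The same argument gives concavity in $(Y,Y')$.

(c) On the stated region, $\psi_1=\psi_2=0$, $H(X,X')=-2d_1^2$ and $H(Y,Y')=-2d_2^2$. Thus $\Psi_0=\psi+(C_1-2C)(d_1^2-d_2^2)$, which is convex-concave on $\mathbb R^2$ for large $C_1$. ∎

## Appendix C. Proof of Lemma 5.1.

We run the accelerated stochastic method of Lan [6], followed by one more BPP. Put $B_i=i(i+1)/2$, $M=\beta B_n/3\ge4L$ and $\psi=\zeta+\omega+\frac\beta3D(\cdot,u_0)$. Start from $\bar u_0=u_0$. For $i=1,\dots,n$, let
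$$\tilde u_i=\frac{B_{i-1}\bar u_{i-1}+iu_{i-1}}{B_i},\qquad u_i=\arg\min_u\big\{i[\langle\widehat\nabla_i,u\rangle+\psi(u)]+MD(u,u_{i-1})\big\},\qquad\bar u_i=\frac{B_{i-1}\bar u_{i-1}+iu_i}{B_i}.$$
Here $\widehat\nabla_i=\nabla h(\tilde u_i)+\xi_i$ is the gradient estimate.

Let $l_i\le h$ be the linearization of $h$ at $\tilde u_i$. By smoothness, convexity and $i^2\le2B_i$,
$$B_i(h+\psi)(\bar u_i)-B_{i-1}(h+\psi)(\bar u_{i-1})\le i(l_i+\psi)(u_i)+L\|u_i-u_{i-1}\|^2.$$
By the three-point inequality for $u_i$, the right side is at most
$$i\big[(l_i+\psi)(u)+\langle\xi_i,u-u_i\rangle\big]+M\big[D(u,u_{i-1})-D(u,u_i)\big]-\tfrac M4\|u_i-u_{i-1}\|^2$$
for every feasible $u$. Moreover, $i\langle\xi_i,u_{i-1}-u_i\rangle-\frac M4\|u_i-u_{i-1}\|^2\le i^2\|\xi_i\|_*^2/M$. Define
$$\xi=\frac1{B_n}\sum_ii\,\xi_i,\qquad e=\frac1{B_n}\sum_i\Big(i\langle\xi_i,u_0-u_{i-1}\rangle+\frac{i^2\|\xi_i\|_*^2}M\Big),$$
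$$\mathcal M(u)=\frac1{B_n}\sum_ii\,l_i(u)+\langle\xi,u-u_0\rangle+\zeta(u)+\omega(u)+\beta D(u,u_0).$$
Summing over $i$ shows that $u':=\bar u_n$ satisfies
$$\varphi(u')+\tfrac\beta3\big[D(u',u_0)+D(u,u_0)\big]\le\mathcal M(u)+e\quad\text{for all feasible }u.\tag{C.1}$$

Let $u^+$ minimize $\mathcal M$. This takes one BPP, since the first two terms of $\mathcal M$ have the known slope $B_n^{-1}\sum_ii\widehat\nabla_i$. Optimality gives $\mathcal M(u^+)\le\mathcal M(u)-(\beta+1)D(u,u^+)$. Applying (C.1) at $u^+$ and using $l_i\le h$ yields (5.1).

The bounds on $\xi$ and $e$ hold because the $\xi_i$ are martingale differences and $\sum_ii^2/B_n^2\le4/(3n)$. ∎
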